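# A Short Proof of Shisha's Theorem on the Discrete Determination of the Chebyshev Polynomial

Claude

*Autonomous unpublished manuscript*

**1.** Fix an integer $n\ge 1$. We write $P_n$ for the real polynomials of degree at most $n$, and $\|\cdot\|$ for the maximum norm on $[0,1]$. A real continuous function $f$ on $[0,1]$ has a unique best approximation $\tilde p\in P_n$. Put

$$\rho=\|f-\tilde p\|=\min_{p\in P_n}\|f-p\|.$$

On a finite set $C\subset[0,1]$ with at least $n+1$ points, $f$ likewise has a unique best approximation $q\in P_n$. Since $\tilde p$ is one of the competitors,

$$|f(x)-q(x)|\le\rho\qquad(x\in C).\tag{1}$$

**2.** De la Vallée Poussin [1] showed that a suitable choice of $C$ makes $\|\tilde p-q\|$ less than any prescribed $\eta>0$. Shisha [2] specified such sets explicitly when $f$ has a continuous $(n+1)$st derivative, and also when $f$ satisfies a Lipschitz condition. His proof bounds from below the gaps between the alternation points of $f-\tilde p$. It then estimates quotients of Vandermonde products and the fundamental polynomials of Lagrange interpolation at these points. It also uses the inequality of Duffin and Schaeffer [3].

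The usual approach today (see [4, Chapter 3] and the survey [5]) is to show that $\|f-q\|-\rho$ is small and to apply the strong uniqueness theorem of Newman and Shapiro [6]. To obtain Shisha's theorems in this way one needs an explicit constant of strong uniqueness. Cline's constant [7] depends on the unknown alternation points. The a priori constants of Kohlenbach [8] and, for constrained approximation, of Sipoş [9] again come from separating those points and estimating an interpolation formula.

**3.** We prove both of Shisha's theorems without any information about the position of the alternation points. The plan is the usual one just described. The simplification is that $\tilde p-q$ is a difference of two smooth functions, each with $n+1$ zeros and a small $(n+1)$st derivative. The resulting constant is small enough that an elementary estimate can also replace the Duffin–Schaeffer inequality.

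Besides Taylor's formula we use two textbook facts [4, Chapter 3].

(A) *Chebyshev's alternation theorem.* There are points $x_0<\dots<x_{n+1}$ in $[0,1]$ and alternating signs $\sigma_j=\pm1$ such that $\sigma_j\,(f-\tilde p)(x_j)=\rho$ for all $j$.

(B) *The interpolation remainder.* If $h\in C^{n+1}[0,1]$ vanishes at distinct points $z_0,\dots,z_n$ of $[0,1]$, then for each $x\in[0,1]$ there is a $\xi\in[0,1]$ with $h(x)=h^{(n+1)}(\xi)\prod_i(x-z_i)/(n+1)!$. In particular,

$$\|h\|\le \|h^{(n+1)}\|/(n+1)!.$$

**4.** THEOREM 1 (Shisha). *Let $f\in C^{n+1}[0,1]$. Suppose that the error $\rho_1$ of best approximation to $f$ from $P_n$ on some set of $n+2$ points of $[0,1]$ is positive. Let*

$$\|f\|\le\mu,\qquad \|f'\|\le\mu_1,\qquad \|f^{(n+1)}\|\le M,\qquad \tfrac12(\max f-\min f)\le V,$$

*and put*

$$K=\frac{M}{\rho_1\,(n+1)!},\qquad c=\frac1{n!}\prod_{\nu=0}^{n-1}(K-2\nu).$$

*Then $c>0$. Let $\eta$, $U$, $\epsilon$ be positive numbers with*

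$$\epsilon V\Bigl[1+\frac U{1+\epsilon}\Bigr]\le\frac\eta c .\tag{2}$$

*Let $C\subset[0,1]$ be a finite set containing the points $c_k=\tfrac12[1+\cos(k\pi/n)]$, $k=0,\dots,n$, and suppose that the largest gap $d$ between neighboring points of $C$ satisfies*

$$d\le\frac{\rho_1\epsilon}{\mu_1+4\mu n^2}.\tag{3}$$

*Then $\|\tilde p-q\|<\eta$.*

REMARK 1. Our $c$ is the constant of [2], written in terms of $K$. In [2], $U$ is a particular positive number, arising from the Vandermonde estimates. Here it may be any positive number, so the original statement is included.

REMARK 2. The proof shows that every finite $C\subset[0,1]$ containing $c_0,\dots,c_n$ satisfies $\|\tilde p-q\|\le K(\mu_1+4\mu n^3)\,d$, whether or not (2) and (3) hold.

**5.** We need two lemmas. The first is the main step. For Theorem 1 it will be used with $g=f$.

LEMMA 1. *Let $f$ be continuous on $[0,1]$. Let $a>0$ and $g\in C^{n+1}[0,1]$ satisfy $\|f-g\|\le\rho-a$. Then, for every $p\in P_n$,*

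$$\|p-\tilde p\|\le\frac{2\,\|g^{(n+1)}\|}{a\,(n+1)!}\,\bigl(\|f-p\|-\rho\bigr).$$

*Proof.* Put $\Delta=\|f-p\|-\rho\ge0$. At the points given by (A),

$$\sigma_j\,(g-\tilde p)(x_j)\ge a,\qquad \sigma_j\,(p-\tilde p)(x_j)=\rho-\sigma_j\,(f-p)(x_j)\ge-\Delta .$$

Hence, if $t>\Delta/a$, both of the functions

$$h_1=t(g-\tilde p),\qquad h_2=t(g-\tilde p)+(p-\tilde p)$$

have the strict sign $\sigma_j$ at $x_j$. Each therefore has $n+1$ distinct zeros, and each has $(n+1)$st derivative $t\,g^{(n+1)}$. By (B),

$$\|p-\tilde p\|=\|h_2-h_1\|\le 2t\,\|g^{(n+1)}\|/(n+1)!.$$

Now let $t$ decrease to $\Delta/a$. ∎

For $g=f$, an estimate of this kind can also be obtained by applying (B) to Cline's bound [7]. The argument above makes that bound unnecessary.

The second lemma is a weak form of the Duffin–Schaeffer inequality, which has $n^2$ in place of $n^3$. Its proof is the classical computation of discrete Fourier coefficients.

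LEMMA 2. *If $p\in P_n$ and $|p(c_k)|\le m$ for $k=0,\dots,n$, then $\|p'\|\le 2n^3m$.*

*Proof.* Write $p(x)=\sum_{k=0}^n a_kT_k(2x-1)$, where $T_k(\cos t)=\cos kt$. The function

$$F(t)=p\bigl(\tfrac12[1+\cos t]\bigr)=\sum_{k=0}^n a_k\cos kt$$

is bounded in modulus by $m$ at the $2n$ points $t=j\pi/n$, $0\le j<2n$. For an integer $l$, the mean of $\cos lt$ over these points is $1$ if $2n$ divides $l$, and $0$ otherwise. So the mean of $F(t)\cos kt$ is $a_k/2$ for $0<k<n$, and $a_n$ for $k=n$. Thus $|a_k|\le2m$ for $0<k<n$, and $|a_n|\le m$. Since $|T_k'(\cos t)|=k\,|\sin kt/\sin t|\le k^2$,

$$\|p'\|\le 2m\Bigl(n^2+2\sum_{k=1}^{n-1}k^2\Bigr)\le 2m\Bigl(n^2+2n\sum_{k=1}^{n-1}k\Bigr)=2n^3m.\qquad∎$$

**6.** *Proof of Theorem 1.* Clearly $\rho_1\le\rho$, and approximation by constants gives $\rho\le V$ and $\rho\le\mu$. The Taylor polynomial of $f$ of degree $n$ at $\frac12$ gives $\rho_1\le\rho\le M/\{2^{n+1}(n+1)!\}$. Hence $K\ge2^{n+1}\ge2(n+1)$, and

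$$c\ge\frac K{n!}\prod_{\nu=1}^{n-1}2(n+1-\nu)=2^{n-1}K\ge nK>0,\tag{4}$$

the empty product being $1$.

By (1), $|q|\le2\mu$ on $C$, so Lemma 2 gives $\|q'\|\le4\mu n^3$. Thus $f-q$ satisfies a Lipschitz condition with constant $\mu_1+4\mu n^3$. As $C$ contains $c_n=0$ and $c_0=1$, every point of $[0,1]$ lies within $d/2$ of $C$. By (1) again,

$$\|f-q\|-\rho\le\tfrac12(\mu_1+4\mu n^3)\,d.\tag{5}$$

Lemma 1, with $g=f$ and $a=\rho_1$, gives

$$\|\tilde p-q\|\le2K\bigl(\|f-q\|-\rho\bigr).\tag{6}$$

Using (6), (5), (3), (4) and (2) in turn, we obtain

$$\|\tilde p-q\|\le K(\mu_1+4\mu n^3)\,d\le nK\rho_1\epsilon\le cV\epsilon<\eta.\qquad∎\tag{7}$$

**7.** THEOREM 2 (Shisha). *Let $f$ satisfy a Lipschitz condition with constant $\lambda$ on $[0,1]$, and let $\rho_1>0$, $\mu$, $V$ be as in Theorem 1. Let $0<\theta<1$, and suppose that some real polynomial $Q$ satisfies $\|f-Q\|\le\theta\rho_1$ and $\|Q^{(n+1)}\|\le R$. Put*

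$$K=\frac{R}{(1-\theta)\rho_1\,(n+1)!},\qquad c=\frac1{n!}\prod_{\nu=0}^{n-1}(K-2\nu).$$

*Then $c>0$. If $\eta$, $U$, $\epsilon$ and $C$ are as in Theorem 1, with this $c$ in (2) and with $\lambda$ in place of $\mu_1$ in (3), then $\|\tilde p-q\|<\eta$.*

*Proof.* The Taylor polynomial of $Q$ of degree $n$ at $\frac12$ gives

$$\rho_1\le\rho\le\theta\rho_1+R/\{2^{n+1}(n+1)!\}.$$

So again $K\ge2^{n+1}$, and (4) holds. The proof of (5) used no smoothness of $f$ beyond a Lipschitz condition, so (5) holds with $\lambda$ for $\mu_1$. Since $\|f-Q\|\le\rho-(1-\theta)\rho_1$, Lemma 1 applies with $g=Q$ and $a=(1-\theta)\rho_1$, and gives (6). Now (7), with $\lambda$ for $\mu_1$, follows as before. ∎

Remark 1 applies here too. As $R$ is any admissible bound, the theorem covers in particular the explicit values of $R$ computed in [2, §7].

## References

1. C. de la Vallée Poussin, *Leçons sur l'approximation des fonctions d'une variable réelle*, Gauthier-Villars, Paris, 1919.
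2. O. Shisha, "The Chebyshev polynomial of best approximation to a given function on an interval," *Math. Comp.*, v. 20, 1966.
3. R. J. Duffin & A. C. Schaeffer, "A refinement of an inequality of the brothers Markoff," *Trans. Amer. Math. Soc.*, v. 50, 1941, pp. 517–528.
4. E. W. Cheney, *Introduction to Approximation Theory*, McGraw-Hill, New York, 1966.
5. A. Kroó & A. Pinkus, "Strong uniqueness," *Surveys in Approximation Theory*, v. 5, 2010, pp. 1–91.
6. D. J. Newman & H. S. Shapiro, "Some theorems on Čebyšev approximation," *Duke Math. J.*, v. 30, 1963, pp. 673–681.
7. A. K. Cline, "Lipschitz conditions on uniform approximation operators," *J. Approximation Theory*, v. 8, 1973, pp. 160–172.
8. U. Kohlenbach, "New effective moduli of uniqueness and uniform a priori estimates for constants of strong unicity by logical analysis of known proofs in best approximation theory," *Numer. Funct. Anal. Optim.*, v. 14, 1993, pp. 581–606.
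9. A. Sipoş, "Bounds on strong unicity for Chebyshev approximation with bounded coefficients," arXiv:1904.10284.
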